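# On the Limit of Data Utilization in Backdoor Correction Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset aggregation defends collaborative learning against backdoors by training $m$ models, each on at least $r$ of the $n$ users. Against $k$ attackers, voting over a partition takes $2k+1$ models and has data utilization $r/n=1/(2k+1)$. Qiao et al. showed that codes can do better in an idealized attack model, but their construction needs quadratically many models to exceed $1/(k+1)$. We determine how far codes can go on the budget of the vote. We prove that every backdoor detection, correction or tracking code satisfies $m\ge\frac{21}{4}(k+1)-5n/r$. When $4$ divides $r$ and $(7k+19)/12\le n/r\le3(k+1)/4$, explicit correction codes come within six models of this bound. Consequently, the best utilization of a correction code with $2k+1$ models is $40/13+o(1)$ times that of the vote as $k\to\infty$. The bound follows from a sharp inequality for all hypergraphs, $21\tau\le20\tau^*+4m$, which extends a theorem of Thomassé and Yeo from edges of size four to edges of any size.

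## 1 Introduction

A few malicious users can plant a backdoor in a jointly trained model. Subset aggregation contains the damage by training an ensemble in which each model sees only some of the users (Levine and Feizi 2020; Jia, Cao, and Gong 2020). The defender pays twice: every model must be stored and run, and every model learns from a fraction of the data.

Qiao et al. (2021) turned this tradeoff into a code design problem. They found the shortest codes for $n=k+r$, which have $\binom{k+r}{k}$ rows when $r>1$, and reached larger populations by repeating columns. They noted that the repeated codes might not be optimal. Indeed, these codes jump from $k+2$ models at utilization $1/(k+1)$ to $\binom{k+2}{2}$ models for anything higher.

The first question this leaves open is how much data each model can use if the defender keeps the $2k+1$ models of the vote. Known results on hypergraph transversals give partial answers. Asymptotically, codes of row weight two gain a factor of $3$ over the vote, by Turán's theorem. Codes of row weight four gain $40/13$, by the theorem of Thomassé and Yeo (2007). A large population can be split much more finely, and for unrestricted row weight the bound of Chvátal and McDiarmid (1992) leaves room for a factor of $4$.

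In this work, we show that finer splitting gives no asymptotic gain on this budget. The main result is an inequality between the transversal number, the fractional transversal number and the number of edges of any hypergraph. It assumes nothing about edge sizes or vertex degrees. It gives the exact length of the optimal detection code for an infinite family of parameters. It also gives the asymptotically optimal utilization of correction codes with $gk$ models, for every fixed $3/2<g\le7/3$.

## 2 Problem Formulation

### 2.1 Code Matrix and Defense Objectives

A code is an $m\times n$ binary matrix $H$, where $H_{ij}=1$ if model $i$ is trained on user $j$. A $\bar k$-sum is the Boolean sum of at most $k$ columns. The following definition is due to Qiao et al. (2021). It describes the setting in which clean models are correct and every model trained on an attacker outputs the attack target.

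**Definition 1.** $H$ is a *backdoor detection code* BDC$(k,r,n)$ if it has no zero column, every row has at least $r$ ones, and no $\bar k$-sum equals $\mathbf 1$. It is a *backdoor correction code* BCC$(k,r,n)$ if, in addition, no two $\bar k$-sums are complementary.

Tracking codes are correction codes with distinct $\bar k$-sums, so a lower bound for detection applies to all three types. Conversely, adding a row of ones to a BDC gives a BCC (Qiao et al. 2021, Lemma 4). We write $\rho(k,m)$ for the supremum of $r/n$ over all BCC$(k,r,n)$ with at most $m$ rows.

### 2.2 Transversals and Notation

We view $H$ as a hypergraph whose vertices are the columns and whose edges are the rows. Edges are nonempty and may be repeated. The degree $d(v)$ is the number of edges containing $v$.

A *transversal* is a vertex set meeting every edge, and $\tau$ is the least size of one. The *fractional transversal number* $\tau^*$ is the least total of nonnegative vertex weights that give every edge weight at least one. Every BDC$(k,r,n)$ satisfies
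$$\tau\ge k+1,\qquad \tau^*\le n/r. \tag{1}$$

## 3 A Toy Example: Defending Eight Attackers

We use two classical blocks.

- $A_3$ is the $3\times3$ matrix with zeros on the diagonal and ones elsewhere. It has row weight $2$ and $\tau=2$.
- $A_7$ is the $7\times7$ circulant with first row $0010111$. Its rows are the complements of the lines of the Fano plane, so it has row weight $4$. Any two points lie on a line, while three noncollinear points meet every complement. Hence $\tau=3$.

Double every column of $A_3$. Place three copies of the result and one copy of $A_7$ along a diagonal. Transversal numbers add, so this $16\times25$ matrix has $\tau=9$. With a row of ones it is a BCC$(8,4,25)$.

This code uses $17$ models, as the vote does, and raises utilization from $5.9\%$ to $16\%$. The column duplication of Qiao et al. takes $45$ models for the same parameters. The next section shows that no code with $17$ models exceeds $20/121\approx16.5\%$, however many users there are.

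## 4 Defending Any Number of Attackers

### 4.1 The Lower Bound

We begin with an unweighted inequality. Let $c(1)=10$, $c(2)=6$, $c(3)=3$, and $c(t)=2$ for $t\ge4$.

**Lemma 2.** Every hypergraph on $n$ vertices satisfies $14\tau\le4n+\sum_e c(|e|)$.

*Sketch of proof.* Local reductions show that a smallest counterexample has maximum degree at most three, and that no two of its edges share two vertices. A theorem of Stehlík then forces the edges at any vertex of degree three to disconnect it. A smallest piece cut off in this way is a single edge, which is reducible. The full proof is in the appendix.

Lemma 2 is weak when there are many more users than models. The main theorem has no such dependence on $n$.

**Theorem 3.** Every hypergraph with $m$ edges satisfies
$$21\tau\le20\tau^*+4m.$$

*Sketch of proof.* We strengthen the statement by allowing an edge to be underweight at a price. In a smallest counterexample we pass to an extreme point of the resulting linear program, which leaves at most $m$ vertices. Lemma 2 is then strong enough, except on edges whose three vertices have degrees $3,3,4$. We show that these edges cannot cluster, and that their surroundings cover the deficit. The full proof is in the appendix.

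### 4.2 Optimal Backdoor Detection Codes

**Theorem 4.** For all $k,r,n\ge1$, every BDC$(k,r,n)$ has
$$m\ge M(k,r,n):=\frac{21(k+1)}4-\frac{5n}{r}.$$
Equality is attained whenever $k+1=2a+3b$, $r=4s$ and $n=(6a+7b)s$, for integers $a,b\ge0$ and $s\ge1$. The optimal length is then $3a+7b$.

*Proof.* The bound follows from Theorem 3 and (1). For equality, repeat each column of $A_3$ $2s$ times and each column of $A_7$ $s$ times. The block diagonal matrix with $a$ blocks of the first kind and $b$ of the second has the stated parameters. ∎

### 4.3 General Backdoor Correction Codes

Write $K=k+1$. For each integer $b\equiv K\pmod2$ with $0\le b\le K/3$, the construction above with a row of ones added is a BCC with
$$m=\frac{3K+5b}{2}+1,\qquad \frac nr=\frac{3K}{4}-\frac b2. \tag{2}$$
Further users can be added by repeating columns.

**Corollary 5.** If $4\mid r$ and $(7k+19)/12\le n/r\le3(k+1)/4$, then the shortest BCC$(k,r,n)$ has at least $M(k,r,n)$ and fewer than $M(k,r,n)+6$ rows.

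*Proof.* The number $b_0=3K/2-2n/r$ lies in $[0,K/3-2]$. Use (2) with the least $b\ge b_0$ of the right parity. This needs at most $n$ columns, and $b<b_0+2$ gives $m<M+6$. ∎

**Corollary 6.** If $(3k+10)/2\le m\le7(k+1)/3$, then
$$\frac{20}{21(k+1)-4m+24}<\rho(k,m)\le\frac{20}{21(k+1)-4m}.$$
In particular, for $k\ge8$,
$$\frac{20}{13k+41}<\rho(k,2k+1)\le\frac{20}{13k+17}.$$

*Proof.* The upper bound is Theorem 4. The number $b_1=(2m-2-3K)/5$ lies in $[1,K/3]$. Use (2) with the largest $b\le b_1$ of the right parity. This needs at most $m$ rows, and $b>b_1-2$ gives the lower bound. ∎

### 4.4 Discussion

The table compares utilization ratios with at most $2k+1$ models.

| $k$ | Partition and vote | Qiao et al. | Code (2) | Upper bound, Theorem 4 | Upper bound, Chvátal–McDiarmid |
|---|---|---|---|---|---|
| 8 | 5.88% | 11.11% | 16.00% | 16.53% | 20% |
| 18 | 2.70% | 5.26% | 7.84% | 7.97% | 10% |
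| 98 | 0.508% | 1.010% | 1.544% | 1.549% | 2% |

Two questions remain. For the parameters of equality in Theorem 4, the shortest correction code has $3a+7b$ or $3a+7b+1$ rows, and we do not decide which in general. Beyond $7(k+1)/3$ models the lower bound still holds, but we have no matching construction. All results concern Definition 1, so they do not account for errors of clean models.

## 5 Related Works

### 5.1 Backdoor Defenses and Codes

Levine and Feizi (2020) aggregate over a partition, and Jia, Cao, and Gong (2020) over random subsets. The code formulation, the extra row of ones and column duplication come from Qiao et al. (2021). Detection codes are essentially Turán systems, whose complements are covering designs (Sidorenko 1995). In that language, Theorem 4 determines the covering number $C(n,n-r,k)$ for its parameters of equality.

### 5.2 Transversals in Hypergraphs

Chvátal and McDiarmid (1992) proved $\tau\le(\lfloor r/2\rfloor m+n)/\lfloor3r/2\rfloor$ for $r$-uniform hypergraphs. For codes this gives $m\ge3(k+1)-2n/r$, which is sharp up to $3(k+1)/2$ models.

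The closest result is that of Thomassé and Yeo (2007), who proved $21\tau\le5n+4m$ for $4$-uniform hypergraphs. This is the case $r=4$ of Theorem 4, and both of our blocks are extremal for it. Our contribution is the lower bound for every row weight.

Lovász (1975) bounded $\tau/\tau^*$ in terms of the maximum degree, and Berger and Holzman (2026) give the sharp bound for maximum degree three. A budget on the number of models does not give such a degree bound.

Several of our tools are borrowed. The picking and deleting reductions, with costs depending on edge size, follow Thomassé and Yeo (2007) and Henning and Yeo (2016). The latter prove a mixed-size inequality related to Lemma 2 for maximum degree three. Bounding the support of an extreme point is the method of Beck and Fiala (1981) and Füredi (1981). Stehlík's theorem, which generalizes one of Gallai, was recently applied to superimposed codes by Huang and Liu (2026).

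## 6 Conclusion

We proved a sharp transversal inequality and used it to determine the asymptotically best utilization of correction codes with $gk$ models, for $3/2<g\le7/3$. Two small blocks suffice throughout this range. On the budget of the vote, code design improves utilization by a factor tending to $40/13$.

## Proofs and Derivations

A *$t$-edge* has size $t$ and a *$d$-vertex* has degree $d$. Two vertices are *adjacent* if they share an edge. To *pick* a vertex is to remove it together with its edges. To *delete* a vertex is to remove it from the vertex set and from its edges, which never empties an edge below. If $H'$ arises from $H$ by $j$ picks and any number of deletions, then $\tau(H)\le\tau(H')+j$.

A hypergraph is *critical* if removing any edge lowers $\tau$. We use one external result.

**Stehlík's theorem** (Stehlík 2006; see Sebő 2019 for a short proof in dual form). A connected critical hypergraph with $m$ edges has $2\tau\le m+1$.

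### Proof of Lemma 2

Let $\Psi=4n+\sum_ec(|e|)$, and let $H$ be a counterexample minimizing $n+\sum_e|e|$. The *gain* of an operation is the decrease in $\Psi$. By minimality, no operation that shrinks $H$ and lowers $\tau$ by at most $j$ can gain $14j$ or more. Each case below is excluded by exhibiting such an operation, and the stated gains are lower bounds.

Picking $v$ gains $4+\sum_{e\ni v}c(|e|)$. Deleting $v$ gains $4$, less $4$, $3$ or $1$ for each of its edges of size $2$, $3$ or $4$, respectively.

**Step 1: vertex types.** By minimality, $H$ is connected and critical and has no isolated vertex. In particular, no edge contains another. No edge has size above $4$, since it could be shrunk without changing $\Psi$. There is no $1$-edge, since picking its vertex gains $14$.

Suppose $\{p,q\}$ is an edge. Let $F_p\ge F_q$ be the total costs $c$ of the other edges at $p$ and at $q$. Picking $p$ and deleting $q$ gains $10+F_p+4-F_q\ge14$. So all edges have size $3$ or $4$.

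A vertex has *type* $(a,b)$ if it lies in $a$ $3$-edges and $b$ $4$-edges. Deleting it shows that $3a+b\ge5$, and picking it shows that $3a+2b\le9$. This leaves five types.

| Type | (2,0) | (1,2) | (2,1) | (3,0) | (1,3) |
|---|---|---|---|---|---|
| Gain of a pick | 10 | 11 | 12 | 13 | 13 |

**Step 2: type $(1,3)$ does not occur.** Let $v$ have this type, with $3$-edge $e=\{v,u,w\}$. If $u$ has type $(2,0)$, $(1,2)$ or $(1,3)$, pick $v$ and delete $u$. If $u$ has type $(3,0)$, pick $u$ and delete $v$. Both operations gain $13+1$. Hence $u$, and likewise $w$, has type $(2,1)$.

Let $g,h$ be the other $3$-edge and the $4$-edge at $u$, and let $g',h'$ be those at $w$. Since $e$ is the only $3$-edge at $v$, we have $v\notin g\cup g'$. If $v\in h$, picking $v$ and deleting $u$ gains $13+1$. So $v\notin h$, and likewise $v\notin h'$. If $w\in g\cup h$, picking $u$ and deleting $v,w$ gains $12+1+1$. So $g\ne g'$, and every $p\in g\setminus\{u\}$ lies outside $e$.

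For such a $p$ we exclude five cases in order.

1. If $p$ has type $(1,2)$, pick $u$ and delete $p$, gaining $12+2$.
2. If $p$ has type $(2,0)$, pick $u$ and delete $v,p$, gaining $12+1+1$. From now on, picking $p$ gains at least $12$.
3. If $p$ is not adjacent to $v$, pick $v,p$ and delete $u$, gaining $13+12+3$.
4. If $p$ is not adjacent to $w$, pick $w,p$ and delete $u,v$, gaining $12+12+3+1$.
5. Now $p$ shares a $4$-edge with $v$ and lies in $g'\cup h'$. If $p$ has type $(1,3)$, then $p\in h'\setminus g'$. Pick $w,p$ and delete $u,v$, gaining $12+11+3+2$.

Thus $p$ has type $(2,1)$. Its $4$-edge contains $v$ and so is not $h'$, which gives $p\in g'$. This holds for both vertices of $g\setminus\{u\}$. Picking one and deleting the other gains $12+3$. We conclude that all degrees are $2$ or $3$.

**Step 3: no two edges share two vertices.** Suppose $y,y'$ lie in two common edges. If possible, choose the pair so that these are both $3$-edges. If every edge at one of the two vertices contains the other, pick the latter and delete the former, gaining $10+4$.

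Otherwise they have distinct third edges $g\ni y$ and $g'\ni y'$. Remove $y,y'$ and their four edges, and add the edge $g^*=(g\cup g')\setminus\{y,y'\}$. A transversal of the result meets $g$ or $g'$, so adding $y'$ or $y$ gives a transversal of $H$.

If $|g^*|\ge3$, the gain is $8+7+2-3=14$, because the three edges at $y$ cost at least $7$. If $|g^*|=2$, then $g,g'$ are $3$-edges sharing two vertices. By our choice, all four removed edges are then $3$-edges, and the gain is $8+12-6=14$.

**Step 4: every $3$-vertex disconnects $H$.** For a hypergraph $C$ with edge sizes $3$ or $4$ and degrees at most $3$, put $D(C)=\sum_v(3-d_C(v))$. If $C$ has $e_4$ edges of size $4$, counting incidences gives
$$\Psi(C)=7m(C)+\frac{e_4+4D(C)}3. \tag{3}$$
Hence $14\tau(H)>7m$, and Stehlík's theorem gives $2\tau(H)=m+1$. So $m$ is odd. There is a $3$-vertex, since otherwise all types are $(2,0)$ and $3m=2n$.

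Call $\Psi-14\tau$ the *margin*. It is additive over components and nonnegative for hypergraphs smaller than $H$. Let $H_v$ result from picking a $3$-vertex $v$, with gain $G\ge11$. The margin of $H$ is at most $-1$, so that of $H_v$ is at most $13-G\le2$.

We claim that $H_v$ is critical. Suppose removing an edge $g$ leaves $\tau(H_v)$ unchanged. This lowers the margin by at least $2$, so $v$ has type $(1,2)$ and $H_v-g$ has margin $0$. Let $y\ne v$ lie in the $3$-edge at $v$. Its type is not $(2,1)$ or $(3,0)$, since picking $y$ and deleting $v$ in $H$ would gain $12+2$. So its type is $(2,0)$ or $(1,2)$. Deleting $y$ from $H_v-g$ then gains at least $1$ and makes the margin negative. This proves the claim.

Now $H_v$ has $m-3$ edges and $2\tau(H_v)\ge m-1$. By Step 3 it has no isolated vertex. By Stehlík's theorem it has at least two components.

**Step 5: a smallest component.** Choose a $3$-vertex $v$ and a component $C$ of $H_v$ so that $j=m(C)$ is least. The edges of $H$ outside $C$ form a connected family. If some $y$ had degree $3$ in $C$, that family would lie in one component of $H_y$. Another component of $H_y$ would then lie properly inside $C$. So all degrees in $C$ are at most $2$, and $D(C)\ge3j/2$.

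The component $C$ is connected and critical. By (3) and Stehlík's theorem, its margin is at least $4D(C)/3-7$, and at least $4D(C)/3$ when $j$ is even. Since the margin is at most $2$, we get $j\in\{1,3\}$. If $j=3$, there are at least nine incidences and, by Step 3, at most three vertices of degree $2$. Then $D(C)\ge9$, which is too large.

So $C$ is a single edge. Every other edge of $H$ meeting it contains $v$. By Step 3, its vertices have degree $2$ in $H$ and lie in distinct edges at $v$. They therefore have type $(2,0)$, and $v$ has type $(3,0)$. Picking $v$ and deleting a vertex of $C$ gains $13+1$, the final contradiction. ∎

### Proof of Theorem 3

An *instance* is a hypergraph $H=(V,E)$ with vertex weights $x_v\ge0$ and edge variables $z_e\in[0,3]$ such that
$$x(e)+2z_e\ge20\quad\text{for every edge }e.$$
Here $x(S)=\sum_{v\in S}x_v$, and $z(E)$ is defined similarly. We prove that every instance satisfies
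$$21\tau\le\Phi:=x(V)+z(E)+4m.$$
The theorem is the case where $z=0$ and $x$ is $20$ times an optimal fractional transversal.

Take a counterexample with the fewest edges. The *gain* of an operation is now the decrease in $\Phi$. No operation that yields an instance with fewer edges, and lowers $\tau$ by at most $j$, can gain $21j$ or more.

**Step 1: an extreme point.** Discard isolated vertices. For every vertex and every nonempty subset of its edges, add a vertex of weight $0$ lying in exactly those edges. This preserves $\tau$.

If the constraint of $e$ is strict, move weight from a vertex of $e$ to a vertex with the same edges except $e$. If $e$ is its only edge, discard the weight instead. In this way all constraints become equalities without raising $\Phi$.

Now replace $(x,z)$ by an extreme point minimizing $\Phi$ over the polytope
$$x\ge0,\qquad 0\le z\le3,\qquad x(e)+2z_e=20\quad(e\in E).$$
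Delete the vertices of weight $0$, which cannot lower $\tau$. We still have a counterexample with $m$ edges. Call $e$ *loose* if $0<z_e<3$. At an extreme point, at most $m$ variables lie strictly between their bounds, so
$$|V|+\#\{\text{loose edges}\}\le m. \tag{4}$$

Put $Z_v=\sum_{e\ni v}z_e$. Picking $v$ gains $21-L(v)$, where
$$L(v)=21-4d(v)-x_v-Z_v$$
is the *loss* of $v$. Every loss is positive. Hence all degrees are at most $5$, and
$$x_v+Z_v<9,\ 5,\ 1\quad\text{for }d(v)=3,\ 4,\ 5,\text{ respectively}. \tag{5}$$

We use one more operation. Suppose that after some picks a vertex $u$ lies in only one edge $f$, and $x_u\ge2(3-z_f)$. We may lower $x_u$ by $2(3-z_f)$ and raise $z_f$ to $3$. This gains $3-z_f$, which we call the *rebate* at $u$. If no edge at $u$ remains, the rebate is all of $x_u$. Rebates at two vertices can be combined when they have no remaining edge in common.

**Step 2: every edge has at least three vertices.** If $e=\{v\}$, picking $v$ gains at least $24-z_e\ge21$.

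Let $e=\{u,v\}$. No other edge contains both vertices, since it could be removed without changing $\tau$. If $d(u)=1$, picking $v$ and discarding $u$ gains at least $24-z_e$. So both degrees are at least $2$.

Suppose that $d(u)=2$, with second edge $f$, and that $x_u<2(3-z_f)$. Pick $v$, raise $z_f$ by $x_u/2$, and set the weight of $u$ to $0$. The gain is at least
$$8+z_e+x_v+x_u/2=28-z_e-x_u/2\ge22.$$
Therefore any $2$-vertex of $e$ has a rebate once the other vertex is picked.

Consider picking $u$ and, separately, picking $v$, each followed by this rebate if the other vertex has degree $2$. Add the two gains. The edge $e$ and the weights $x_u,x_v$ contribute $28$. Through its other edges, each of $u,v$ contributes at least $8$ if its degree is at least $3$, and $(4+z_f)+(3-z_f)=7$ if its degree is $2$. The sum is at least $42$, so one of the two operations gains at least $21$.

**Step 3: bad edges.** Call $e$ *bad* if $z_e=0$ and $e$ consists of two $3$-vertices $u,v$ and one $4$-vertex $w$. By (5),
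$$x_u+x_v>15,\qquad x_u>6,\qquad x_v>6. \tag{6}$$
Also $L(u)+L(v)+L(w)=3-Z_u-Z_v-Z_w$. This gives the following rule.

(R) If a $3$-vertex of a bad edge is left in at most one edge, it has a rebate exceeding the sum of any two losses on that bad edge.

Let $\Gamma$ be the graph that joins the two $3$-vertices of each bad edge, with no other vertices.

*Claim A. No other edge contains two vertices of a bad edge.*

One of the two is a $3$-vertex. Pick the other and apply (R), gaining more than $21$. In particular, $\Gamma$ is a simple graph.

*Claim B. $\Gamma$ has no path on four vertices.*

Suppose $y,u,v,p$ is such a path, with bad edges
$$e_0=\{y,u,w_0\},\qquad e_1=\{u,v,w_1\},\qquad e_2=\{v,p,w_2\}.$$
Picking $u,p$ gives a rebate at $v$, and picking $y,v$ gives a rebate at $u$. If neither pair is adjacent in $H$, then (R) for $e_2$ and $e_0$ shows that the two gains sum to more than $84$. So, reversing the path if necessary, some edge $g$ contains $u$ and $p$.

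The edges at $u$ are $e_0,e_1,g$. Write $e_1,e_2,f$ for the edges at $v$, and $e_2,g,f'$ for those at $p$. By Claim A, these are six distinct edges. Claim A also gives $w_1\notin e_0\cup e_2\cup g\cup f$ and $w_2\notin e_1\cup g\cup f$.

If $w_1\notin f'$, pick the nonadjacent vertices $w_1,p$ and take rebates at $u,v$. If $w_2\notin e_0$, pick the nonadjacent vertices $w_2,u$ and take rebates at $p,v$. By (R), either operation gains more than $42$. Hence
$$U=(e_0\cup f\cup f')\setminus\{u,v,p\}$$
contains $w_1$, $w_2$ and $f\setminus\{v\}$. Put $\sigma=x_u+x_v+x_p<27$. By (5),
$$x(U)\ge(20-2z_f-x_v)+(20-x_u-x_v)+(20-x_v-x_p)>42-\sigma.$$

Remove $u,v,p$ and their six edges, and add the edge $U$ with $z_U=\max\{0,(\sigma-22)/2\}$. The result is an instance. Any transversal of it meets one of $e_0,f,f'$, and two of $u,v,p$ meet the other five removed edges. So $\tau$ drops by at most $2$.

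The gain is at least $20+\sigma+z_g-z_U$, and it must be below $42$. This excludes $\sigma\ge22$, and then yields $\sigma+z_g<22$. With (6) we obtain
$$x_u+z_g<7,\qquad x_y>8+z_g,\qquad x_v>8,\qquad x_{w_1}=20-\sigma+x_p>4.$$

Case 1: $y\notin f$. Picking $y,v$ removes six edges and leaves $u$ only in $g$. With the rebate at $u$, the gain exceeds $24+(8+z_g)+8+(3-z_g)=43$.

Case 2: $y\in f$. Then $y$ and $w_1$ share at most one edge, because $w_1\notin e_0\cup f$. Picking them removes at least six edges, and leaves $u$ only in $g$ and $v$ only in $e_2$. With both rebates, the gain exceeds $24+(8+z_g)+4+(3-z_g)+3=42$.

This proves Claim B. Call a vertex of $\Gamma$ *rich* if it lies in an edge that is not bad and contains a $4$-vertex. Call it *poor* otherwise.

*Claim C. Every vertex of $\Gamma$ has at most one poor neighbor in $\Gamma$.*

Suppose $v$ has poor neighbors $u,p$, through the bad edges $\{u,v,w\}$ and $\{v,p,w'\}$. Picking $u,w'$ gives a rebate at $v$, and so does picking $p,w$. If neither pair is adjacent, (R) shows that the two gains sum to more than $84$.

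By symmetry, some edge therefore contains $u$ and $w'$. Since $u$ is poor, this edge is bad, say $\{y,u,w'\}$. Claim A gives $y\ne v,p$. Then $y,u,v,p$ contradicts Claim B.

**Step 4: applying Lemma 2.** Add a new vertex of degree one to each loose edge, which preserves $\tau$. Let $t(e)$ be the resulting size of $e$. Call $e$ *small* if $t(e)=3$ and *large* otherwise, and let $m_s,m_\ell$ count the two kinds. By Step 2, a small edge has $z_e\in\{0,3\}$.

Next, as long as some $5$-vertex lies only in edges of current size at least $5$, delete it. Let $N$ be the number deleted. Large edges keep size at least $4$, and by (4) at most $m-N$ vertices remain. Lemma 2, multiplied by $3/2$, gives
$$21\tau\le10.5\,m_s+9\,m_\ell-6N. \tag{7}$$

We return to the instance before these additions and deletions. Let $X(e)$ be the total weight of the $3$-vertices in $e$, and let $Y(e)$ be that of its $4$- and $5$-vertices. Define
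$$S(e)=\begin{cases}140-7X(e)-10Y(e)&\text{if $e$ is small},\\200-7X(e)-10Y(e)&\text{if $e$ is large}.\end{cases}$$

Set $\mu_v=20,20,13,10,10$ for $d(v)=1,2,3,4,5$. Then $40-d(v)\mu_v$ equals $20,0,1,0,-10$, respectively. Moreover, $x(e)+2z_e=20$ gives
$$\sum_{v\in e}\mu_vx_v+40z_e=400-7X(e)-10Y(e).$$
Sum this identity over the edges and use (7). Writing $n_5$ for the number of $5$-vertices, each of weight below $1$, we obtain
$$40(\Phi-21\tau)\ \ge\ \sum_eS(e)+\sum_{d(v)=3}x_v+240N-10n_5. \tag{8}$$
It remains to show that the right side is nonnegative.

**Step 5: payments from edges.** Each edge $e$ that is not bad makes the following payments.

- If $e$ contains a $4$-vertex, it pays $15$ to each of its vertices that belongs to $\Gamma$.
- If $t(e)\le4$, it pays $10$ to each of its $5$-vertices.

We check that $S(e)$ covers them. The *burden* of a vertex is its contribution to $7X(e)+10Y(e)$ plus its payment from $e$. By (5), the burden is below $78$, $50$ and $20$ for degrees $3$, $4$ and $5$. It is zero for smaller degrees.

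Case 1: $e$ is small.

- If $e$ has no vertex of degree at least $4$, it pays nothing and $S(e)\ge0$.
- If $e$ has such a vertex and also one of degree at most $2$, the burdens total less than $78+50<140$.
- Otherwise all degrees are at least $3$ and one is at least $4$. If $z_e=0$, then $x(e)=20$ and (5) force degrees $3,3,4$, making $e$ bad. So $z_e=3$. By (5) and (6), $e$ contains no $5$-vertex and no vertex of $\Gamma$. It pays nothing, and $S(e)\ge140-10\cdot14=0$.

Case 2: $e$ is large. Then $S(e)\ge3X(e)$.

- If $e$ pays no $5$-vertex, this suffices, since vertices of $\Gamma$ have weight above $6$.
- If $e$ pays a $5$-vertex and has at most three vertices of degree at least $3$, the burdens total less than $78+78+20<200$.
- Otherwise $|e|=t(e)=4$, so $e$ is not loose, and its $5$-vertex forces $z_e=0$. By (5), the degrees are $3,3,3,5$ or $3,3,4,5$. In the first case $S(e)>57$ and $e$ pays $10$. In the second, $S(e)>42$ and $e$ pays at most $40$.

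**Step 6: the negative terms.** Each $5$-vertex in an edge with $t(e)\le4$ has received the $10$ that it costs in (8). Every other $5$-vertex was either deleted in Step 4 or remained in an edge that shrank to size $4$. At most $5N$ edges shrank, so there are at most $N+20N$ such vertices. They cost at most $210N$, which the term $240N$ covers.

A bad edge $\{u,v,w\}$ has $S(e)=-3x_w>-15$. Each vertex $v$ of $\Gamma$ holds $x_v$ from (8), and each rich vertex has received at least $15$ more. We cover the bad edge as follows.

- If $u,v$ are both rich or both poor, they pay $x_u$ and $x_v$, which total more than $15$ by (6).
- Otherwise the rich one pays $15$.

By Claim C, a poor vertex pays at most once. A rich vertex $v$ lies in at most two bad edges and has at most one poor neighbor. Since $x_v<15$, it pays at most $x_v+15$.

Thus every negative term of (8) is covered, and $\Phi\ge21\tau$. This contradicts the choice of the instance. ∎
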